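# EXACT MULTICUT / INTEGER MULTIFLOW RATIOS IN CACTI AND IN UNIT-CAPACITY $k$-EDGE-OUTERPLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentz [Disjoint paths in sparse graphs, Discrete Applied Mathematics 157 (2009)] bounded the ratio between the minimum multicut and the maximum integer multiflow by $4k$ in $k$-edge-outerplanar graphs with unit capacities, and by $4$ in cacti with arbitrary integer capacities. We show that the worst ratios in these two settings are exactly $3k$, for every $k\ge 1$, and exactly $3$. Both upper bounds come with polynomial-time algorithms. The worst integrality gap of the maximum edge-disjoint paths problem in $k$-edge-outerplanar graphs lies between $3k-1$ and $3k$. For cacti, our result also improves the best known bound, about $3.45$, on the ratio between the minimum multicut and the maximum *fractional* multiflow.

## 1 Introduction

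This paper compares integer multiflows with multicuts in two classes of undirected planar graphs that contain the trees.

An instance consists of a graph $G=(V,E)$, positive integer capacities $c(e)$, and a list of *nets*, each being a pair of distinct vertices called *terminals*. The *maximum integer multiflow problem* (MaxIMF) asks for as many paths as possible, each linking the two ends of a net, with at most $c(e)$ paths through each edge $e$. A net may be served several times. The case of unit capacities is the *maximum edge-disjoint paths problem* (MaxEDP). The *minimum multicut problem* (MinMC) asks for an edge set of least weight (total capacity) whose removal disconnects every net.

We write $\nu$ and $\tau$ for the optima of MaxIMF and MinMC, and $\nu^*$ for the value of a maximum fractional multiflow. Then $\nu\le\nu^*\le\tau$, and $\tau/\nu$ is the product of the integrality gaps $\nu^*/\nu$ and $\tau/\nu^*$.

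Garg, Vazirani and Yannakakis prove that the worst value of $\tau/\nu$ in trees is exactly $2$, and that $\nu^*/\nu$ can be of order $\sqrt{|V|}$ in planar graphs [6]. The latter gap is bounded in graphs of bounded tree-width $w$ [3], and in fact by $O(w^3)$ [4]. In capacitated outerplanar graphs there is a $224$-approximation algorithm, which also handles weighted nets [10]. In trees of rings with unit capacities, Erlebach gives a $3$-approximation algorithm for routing as many different nets as possible [5].

The other gap, $\tau/\nu^*$, is bounded in planar graphs [11], but its worst value is unknown even for cacti. Kalantarzadeh and Kumar show that this value is $2$ for graphs with a single cycle, and that for cacti it is at least $16/7$ and less than $3.45$ [7, 8].

The closest work to ours is that of Bentz [1], who introduced the $k$-edge-outerplanar graphs. He proves $\tau\le 4k\nu$ in these graphs for unit capacities, and $\tau\le4\nu$ in cacti (the case $k=1$) for arbitrary capacities. His method runs the algorithm of [6] on a spanning tree, which costs a factor $2$. It then enlarges the multicut of the tree, which costs a further factor $2k$, or $2$ in cacti. He shows that the analysis of this method is tight, and points out that the integrality gaps could still be smaller.

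We ask whether these two losses really multiply, that is, what the exact analogue of the constant $2$ of trees is in these classes. It turns out that the losses add. Each routed unit has to pay $2$, as in a tree, plus $3k-2$ for the cycles of the graph.

Our first result is that $\tau\le 3k\nu$ in $k$-edge-outerplanar graphs with unit capacities, and that equality occurs for every $k$. We also give such instances where $\nu^*/\nu$ comes arbitrarily close to $3k-1$ or exceeds it. Our second result is that $\tau\le 3\nu$ in cacti with arbitrary capacities, which is again tight. This gives $3$-approximation algorithms for MaxIMF and MinMC in cacti, and it improves the bound of [8] while using an integer flow.

Several ingredients come from earlier work. The bottom-up order, the charge of two cut units to each path, and the use of walls with crossing nets are from [6]. Spanning trees with small fundamental cuts and the removal of the lightest edge of a ring are from [1]. Routing nets through one vertex by a single-sink flow is used in [2], and cutting a planar graph along paths of a breadth-first tree goes back to [9]. Our algorithm differs from that of [1] in that it does not fix the paths when it selects the nets. It keeps a residual network in which they can still be rerouted.

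Section 2 contains the definitions, and Section 3 the operations on residual networks. Section 4 treats $k$-edge-outerplanar graphs, including the lower bounds. Section 5 treats cacti.

## 2 Notation and definitions

### 2.1 Classical notions

Input graphs are simple and connected. A *block* is a maximal 2-connected subgraph or a bridge. For a graph $Q$ and $Y\subseteq V(Q)$, we write $\delta_Q(Y)$ for the set of edges of $Q$ with exactly one end in $Y$. Functions on vertices or edges are extended to sets by summation. The value of a multiflow $F$ and the weight of a multicut $C$ are written $\|F\|$ and $\|C\|$.

A *peeling round* deletes all the edges on the outer face of a plane graph. A graph is *$k$-edge-outerplanar* if it has an embedding in which $k$ rounds delete every edge [1]. This property passes to subgraphs, with the inherited embedding. We assume that such an embedding is given; Yu shows that one with minimum $k$ can be found in polynomial time [12]. A *cactus* is a graph whose blocks are edges and cycles.

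### 2.2 Pieces and certificates

Let the integer $\alpha\ge2$ be the ratio that we aim at. In the proofs of the upper bounds, we attach to each vertex $v$ of $G$ a new leaf $v^\circ$ by an edge of capacity $M=\alpha c(E)+1$. We replace each net $(s,t)$ by $(s^\circ,t^\circ)$. Since $\nu\le c(E)$, this does not change $\nu$, and a multicut of weight at most $\alpha\nu$ contains no new edge. The letter $G$ still denotes the original graph, so no vertex of $G$ is now a terminal.

A *network* $a$ gives a nonnegative integer capacity $a(v,w)$ to each ordered pair of vertices. For a vertex set $W$, let $a(W)$ be the total capacity of the arcs leaving $W$. Clearly $a(W\cup Z)\le a(W)+a(Z)$.

An *$r$-flow* in $a$ is an antisymmetric integer function $\varphi\le a$ whose *supply* $x(v)=\sum_w\varphi(v,w)$ is nonnegative at each $v\ne r$. The residual network $a-\varphi$ satisfies
$$(a-\varphi)(W)=a(W)-x(W)\qquad\text{whenever } r\notin W. \tag{1}$$
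If $\psi$ is an $r$-flow in $a-\varphi$, then $\varphi+\psi$ is an $r$-flow in $a$.

A *piece* is a connected subgraph $H$ of the enlarged graph, with a root $r\in V(H)\cap V(G)$. We write $H^-=V(H)\setminus\{r\}$. A *certificate* for $H$ is a triple $(p,K,a)$, where $p,K\ge 0$ are integers and $a$ is a network on $V(H)$, with the following two properties.

**(F)** For every $r$-flow in $a$, with supply $x$, the graph $H$ contains a family of paths that respects the capacities $c$ and consists of $p$ paths linking nets and of $x(v)$ paths from $v$ to $r$ for each $v\in H^-$.

**(C)** For every $W\subseteq H^-$, there is an edge set of weight at most $K+a(W)$ whose removal from $H$ separates $W$ from $r$ and disconnects every net with both ends in $H$.

For example, the *elementary piece* at $v$ is the edge $vv^\circ$ rooted at $v$. It has the certificate $(0,0,a)$ in which the only positive capacity is $a(v^\circ,v)=M$. A piece with a single vertex has the certificate $(0,0,0)$.

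A vertex of $H^-$ is *alive* if it can reach $r$ along arcs of positive capacity, and *dead* otherwise. The set $Z$ of dead vertices satisfies $a(Z)=0$. Conversely, every $Z\subseteq H^-$ with $a(Z)=0$ consists of dead vertices.

## 3 Three operations on certificates

The first operation is immediate from the definitions.

**Lemma 1 (adding edges).** *Let $(p,K,a)$ be a certificate for $H$, and let $D$ be a set of further edges between vertices of $H$. Then $(p,K+c(D),a)$ is a certificate for $H+D$.*

We shall often be in the following *standard situation*. We have a connected subgraph $Q$ of $G$ with a root $r$. Each $u\in V(Q)\setminus\{r\}$ is the root of a piece $H_u$ with a certificate $(p_u,K_u,a_u)$. These pieces are pairwise vertex-disjoint, and $H_u$ meets $Q$ only in $u$. We put
$$H=Q\cup\bigcup_u H_u,\qquad p_0=\sum_u p_u,\qquad K_0=\sum_u K_u,$$
and we root $H$ at $r$. A net is *open* if its ends lie in two different pieces and are both alive there.

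Given $Y\subseteq V(Q)\setminus\{r\}$ and sets $X_u\subseteq H_u^-$, let $C(Y,X)$ be the union of $\delta_Q(Y)$ and of the edge sets that (C) provides for the sets $X_u$. Then
$$\|C(Y,X)\|\le K_0+c(\delta_Q(Y))+\sum_u a_u(X_u). \tag{2}$$
This edge set separates from $r$ every $X_u$, and every piece $H_u$ with $u\in Y$. It disconnects the nets inside each $H_u$, because a path between two vertices of $H_u$ stays in $H_u$. Hence it is a multicut of $H$ provided that every net joining two different pieces has an end in $\bigcup_u X_u$.

**Lemma 2 (assembling).** *In the standard situation, assume that no net is open. Let $a$ consist of the networks $a_u$ and of two opposite arcs of capacity $c(e)$ for each edge $e$ of $Q$. Then $(p_0,K_0,a)$ is a certificate for $H$. Every vertex that is alive in its piece $H_u$ is alive in $H$.*

*Proof.* Take an $r$-flow in $a$ with supply $x$. Its restriction to $H_u$ is a $u$-flow in $a_u$ with the same supply on $H_u^-$, and we apply (F) to it. Its restriction to $Q$ is an $r$-flow with supply $x(V(H_u))$ at $u$, which decomposes into paths to $r$ (and cycles) within the capacities. Concatenating these paths gives (F).

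For (C), let $Z_u$ be the dead set of $H_u$, and let $Y=W\cap V(Q)$. Put $X_u=Z_u$ for $u\in Y$, and $X_u=(W\cap V(H_u))\cup Z_u$ otherwise. As no net is open, $C(Y,X)$ is a multicut, and it separates $W$ from $r$. By (2), its weight is at most $K_0+a(W)$.

The last assertion holds because $Q$ is connected and its capacities are positive. □

The third operation is the only one that selects nets.

**Lemma 3 (merging).** *Let $H_1,H_2$ be pieces that share only their common root $r$, with certificates $(p_i,K_i,a_i)$. Let $a$ be the union of $a_1$ and $a_2$. Call a net* crossing *if it has one end in each piece. One maximum flow computation gives an integer $q\ge0$ and*

- *a list of $q$ crossing nets, possibly with repetitions, and an $r$-flow $\varphi$ in $a$ whose supply $y(v)$ is the number of listed nets with end $v$;*
- *a set $Z\subseteq H_1^-\cup H_2^-$ that contains an end of every crossing net, with $a(Z)=q$ and $(a-\varphi)(Z)=0$.*

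*The triple $(p_1+p_2+q,\ K_1+K_2+2q,\ a-\varphi)$ is a certificate for $H_1\cup H_2$. If some crossing net has both ends alive, then $q\ge1$.*

*Proof.* Split $r$ into a source $r_1$ in $H_1$ and a sink $r_2$ in $H_2$. Reverse all the arcs of $a_1$ and keep those of $a_2$. For each crossing net, add an arc of infinite capacity from its end in $H_1$ to its end in $H_2$.

Take a maximum integer flow from $r_1$ to $r_2$, and let $q$ be its value. Its values on the infinite arcs give the list. The rest of the flow, reversed back in $H_1$, gives $\varphi$.

Let $S\ni r_1$ be the source side of a minimum cut, and put $Z=(H_1^-\setminus S)\cup(H_2^-\cap S)$. No infinite arc leaves $S$, so $Z$ contains an end of every crossing net, and $a(Z)=q$. In particular $y(Z)\ge q$, and (1) gives $(a-\varphi)(Z)=0$. If $q=0$, then $Z$ was already dead in $a$. This proves the last assertion.

Let $\psi$ be an $r$-flow in $a-\varphi$ with supply $x$. Then $\varphi+\psi$ is an $r$-flow in $a$ with supply $x+y$. Apply (F) in $H_1$ and in $H_2$, and join at $r$ the $2q$ paths counted by $y$, in pairs, according to the list. This gives (F).

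Finally, for $W\subseteq H_1^-\cup H_2^-$, we have
$$a(W\cup Z)\le (a-\varphi)(W\cup Z)+2q\le (a-\varphi)(W)+2q .$$
Applying (C) in each $H_i$ to $(W\cup Z)\cap H_i^-$ gives (C) for the union. □

Call a block $Q$ *$\alpha$-good* if, in every standard situation based on $Q$, we can build a certificate $(p,K,a)$ for $H$ such that $p\ge p_0$ and $K-K_0\le\alpha(p-p_0)$. Bridges are $\alpha$-good by Lemma 2, since with a single piece no net is open.

**Lemma 4.** *If every block of $G$ is $\alpha$-good, then $G$ has an integer multiflow $F$ and a multicut $C$ with $\|C\|\le\alpha\|F\|$.*

*Proof.* Root $G$ at any vertex, root each block at its vertex closest to the root of $G$, and work from the bottom up. At a vertex $v$, merge the elementary piece at $v$ with the pieces already built for the blocks rooted at $v$. At a block, use $\alpha$-goodness. Since $\alpha\ge 2$, every certificate obtained satisfies $K\le\alpha p$. For the last one, apply (F) to the zero flow and (C) to $W=\emptyset$. □

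This procedure runs in polynomial time in all our applications. The certificates are built by polynomially many steps, each being one of Lemmas 1–3 or the ring step of Section 5. To extract $F$ and $C$, we follow the proofs of (F) and (C), each of which calls the same property once for each constituent piece. Paths are stored with multiplicities, so each step adds only polynomially many distinct paths.

## 4 The ratio in $k$-edge-outerplanar graphs

### 4.1 A separation lemma

To merge two parts of the graph at a vertex $v$, we must first delete the edges that attach them elsewhere. The next lemma shows that $3k-2$ deletions suffice, whatever the degree of $v$.

**Lemma 5.** *Let $Q$ be a connected $k$-edge-outerplanar graph, let $r\in V(Q)$, and let $R$ be a nonempty set of pairs of distinct vertices. One can find in polynomial time a vertex $v$ and disjoint sets $A,B\subseteq V(Q)\setminus\{v,r\}$ such that:*

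1. *the graphs $Q[A\cup\{v\}]$, $Q[B\cup\{v\}]$ and $Q-(A\cup B)$ are connected;*
2. *neither $A$ nor $B$ contains a pair of $R$;*
3. *some pair of $R$ joins $A$ to $B$, or else $B=\emptyset$ and some pair of $R$ joins $A$ to $v$;*
4. *at most $3k-2$ edges of $\delta_Q(A)\cup\delta_Q(B)$ are not incident with $v$.*

*Proof.* The *depth* of a face is its distance from the outer face in the dual graph. By induction on $i$, every edge deleted in round $i$ borders a face of depth at most $i-1$. Indeed, a face that has been merged into the outer face before round $i$ borders an edge deleted earlier, and so has depth at most $i-1$.

Call a face *shallow* if its depth is at most $k-1$, and *deep* otherwise. Then every edge borders a shallow face, and deep faces have depth exactly $k$.

Let $T^*$ be a breadth-first tree of the dual graph, rooted at the outer face. For a face $\Phi$, let $\pi(\Phi)$ be the set of edges of $Q$ crossed by the path of $T^*$ from $\Phi$ to the outer face. Its size is the depth of $\Phi$. By planar duality, the edges not crossed by $T^*$ form a spanning tree $T$ of $Q$, and the fundamental cuts of $T$ are the fundamental cycles of $T^*$.

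Root $T$ at $r$, and let $V_w$ be the vertex set of the subtree at $w$. Choose $v$ such that $V_v$ contains a pair of $R$, but $V_w$ contains none for any child $w$ of $v$.

List the edges at $v$, other than the edge to its parent, in rotation order as $e_1,\dots,e_d$. Let $\Phi_0,\dots,\Phi_d$ be the faces met in the rotation, so that $e_l$ lies between $\Phi_{l-1}$ and $\Phi_l$. These faces need not be distinct. If $v\ne r$, we start just after the parent edge, so that this edge lies between $\Phi_d$ and $\Phi_0$. If $v=r$, we start at a shallow face $\Phi_0=\Phi_d$. In both cases, no two consecutive faces are deep, and $\Phi_0$ and $\Phi_d$ are not both deep.

Put $U_l=V_w$ if $e_l$ is the edge of $T$ to a child $w$, and $U_l=\emptyset$ if $e_l\notin T$. Then
$$\delta_Q(U_l)=\{e_l\}\,\triangle\,\pi(\Phi_{l-1})\,\triangle\,\pi(\Phi_l).$$
For $e_l\in T$, this is the duality recalled above. For $e_l\notin T$, both sides are empty, because $T^*$ joins $\Phi_{l-1}$ to $\Phi_l$ across $e_l$.

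For $i<j$, let $U(i,j)=U_{i+1}\cup\dots\cup U_j$. The sets $U_l$ are disjoint, so taking symmetric differences gives
$$\delta_Q(U(i,j))=\{e_{i+1},\dots,e_j\}\,\triangle\,\pi(\Phi_i)\,\triangle\,\pi(\Phi_j). \tag{3}$$
We shall take for $A$ and $B$ unions of sets $U_l$, so that $T$ guarantees property 1.

Suppose first that a pair of $R$ joins $v$ to some $U_l$. Take $A=U_l$ and $B=\emptyset$. By (3), the number of edges in property 4 is at most $2k-1\le 3k-2$.

Otherwise $U(0,d)$ contains a pair of $R$. Let $S$ consist of $0$, $d$, and the indices of the shallow faces. At most one index in $S$ belongs to a deep face. Choose $i<j$ in $S$ such that $U(i,j)$ contains a pair of $R$ and $j-i$ is minimum. No single $U_l$ contains a pair, so $j-i\ge2$. There are two cases.

- Some $l\in S$ satisfies $i<l<j$. By minimality, neither $U(i,l)$ nor $U(l,j)$ contains a pair. At most one of the indices $i,l,j$ belongs to a deep face.
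- No such $l$ exists. Then all the faces strictly between $\Phi_i$ and $\Phi_j$ are deep. Hence $j=i+2$, and $\Phi_i$ and $\Phi_j$ are shallow. Put $l=i+1$. The sets $U(i,l)=U_l$ and $U(l,j)=U_j$ contain no pair.

In both cases take $A=U(i,l)$ and $B=U(l,j)$. Properties 2 and 3 hold. By (3), the edges in property 4 belong to $\pi(\Phi_i)\cup\pi(\Phi_l)\cup\pi(\Phi_j)$, which has at most $k+2(k-1)$ elements. □

### 4.2 Bounding the ratio

**Lemma 6.** *A $k$-edge-outerplanar block with unit capacities is $3k$-good.*

*Proof.* Call $K-3kp$ the *excess* of a certificate. Assembling adds the excesses. Merging adds them and subtracts $(3k-2)q$. Adding a set $D$ of unit edges increases the excess by $|D|$. None of these operations decreases the total value of $p$.

We prove a slightly more general statement by induction on $|V(Q)|$. Let $Q$ be any connected $k$-edge-outerplanar subgraph with unit capacities. Take a standard situation based on $Q$, except that the root $r$ also carries a certified piece $H_r$. We claim that the union $H$ of $Q$ and all the pieces has a certificate, built by the three operations, whose excess is at most the sum of the excesses of the pieces. The lemma is the case where $H_r$ is a single vertex.

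If no net is open, we assemble $Q$ with the pieces other than $H_r$, and we merge the result with $H_r$. This covers the case $|V(Q)|=1$.

Otherwise, let $R$ be the set of pairs $\{u,w\}$ such that an open net joins $H_u$ to $H_w$. Apply Lemma 5, and let $D$ be the set of edges counted in property 4.

By properties 1 and 2, we can assemble $Q[A\cup\{v\}]$ and the pieces $H_u$, $u\in A$, into a piece $H_A$ rooted at $v$. We build $H_B$ in the same way. Merge $H_A$ with $H_B$, and merge the result with $H_v$; if $B=\emptyset$, just merge $H_A$ with $H_v$. Call the new piece $H'_v$. By property 3 and the last assertions of Lemmas 2 and 3, the first merge has $q\ge1$. So the total excess has decreased by at least $3k-2$.

Now apply the induction hypothesis to the smaller graph $Q-(A\cup B)$, with $H'_v$ in place of $H_v$. This gives a certificate for $H-D$. Adding $D$ increases the excess by at most $3k-2$, which proves the claim. □

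Lemmas 4 and 6 give our first main result.

**Theorem 1.** *In a $k$-edge-outerplanar graph with unit capacities, one can compute in polynomial time a set $F$ of edge-disjoint paths linking nets, and a multicut $C$, such that $\|C\|\le3k\|F\|$.*

**Corollary 1.** *In a $k$-edge-outerplanar graph with $\max_e c(e)\le\beta\min_e c(e)$, we have $\tau\le3\beta k\,\nu$.*

*Proof.* Apply Theorem 1 with unit capacities, and send $\min_e c(e)$ units along each path. □

### 4.3 Tight instances

**Theorem 2.** *For every $k\ge1$, there is a unit-capacity instance on a $k$-edge-outerplanar graph with $\nu=1$ and $\tau=3k$. For every $\varepsilon>0$, there is also one with $\nu=1$ and $\nu^*\ge3k-1-\varepsilon$. These graphs have maximum degree $3$, and their terminals are leaves on the outer face.*

*Proof.* In a graph of maximum degree $3$, edge-disjoint paths between leaves are vertex-disjoint. Hence, by planarity, two nets cannot both be routed if they share a leaf or if their four ends alternate around the outer face.

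*The pentagram instance.* Take a cycle $z_0\dots z_4$, a leaf $t_i$ attached to each $z_i$, and the nets $(t_i,t_{i+2})$, with indices modulo $5$. Any two nets share a leaf or alternate, so $\nu=1$.

No two edges form a multicut. Removing two edges of the cycle leaves two components, whereas the nets form an odd cycle. Removing any other two edges leaves at least three terminals connected, and any three terminals contain a net. Thus $\tau\ge3$, and $\tau=3$ by Theorem 1. This proves the first assertion for $k=1$.

*A graph with $m$ arms.* Let $m\ge3$ and $N_0,\dots,N_{m-1}\ge1$. Arm $i$ has $2k-1$ disjoint paths, called *rails*. For $|h|\le k-1$, rail $h$ is
$$u^i_{h,1},\ v^i_{h,1},\ u^i_{h,2},\ v^i_{h,2},\ \dots,\ u^i_{h,N_i},\ v^i_{h,N_i}.$$
For each $j\le N_i$, add a *negative leaf* $v^i_{-k,j}$, a *positive leaf* $u^i_{k,j}$, and the edges $v^i_{h,j}u^i_{h+1,j}$ for $-k\le h\le k-1$. Together with the rail edges $u^i_{h,j}v^i_{h,j}$, they form a path between the two leaves, called *column $j$*.

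Add a central cycle $z_0\dots z_{m-1}$ and the edges $z_iu^i_{0,1}$. For $1\le h\le k-1$, add the *links* $u^i_{h,1}u^{i+1}_{-h,1}$, with arm indices modulo $m$. The resulting graph $G_k$ has maximum degree $3$.

Draw the arms radiating from the central cycle, with the positive side of arm $i$ facing the negative side of arm $i+1$. The links between two consecutive arms are nested, so the drawing is planar. All the edges of $G_1$ lie on the outer face. For $k\ge2$, the first peeling round deletes the leaf edges, the rails $\pm(k-1)$ and their links. The remaining edges form a subgraph of $G_{k-1}$, with the same drawing. Hence $G_k$ is $k$-edge-outerplanar.

Around the outer face we meet, for each arm in turn, its negative leaves by increasing $j$ and then its positive leaves by decreasing $j$. The nets are the pairs of diametrically opposite leaves in this cyclic order. Any two nets alternate, so $\nu=1$.

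*Five arms give $\tau=3k$.* Let $k\ge2$, $m=5$, and $N_i=N=6k$ for all $i$. The negative leaf of column $j$ in arm $i$ is then paired with the positive leaf of column $N+1-j$ in arm $i+2$.

Suppose that $D$ is a multicut with $|D|\le3k-1$. The columns are disjoint, so for some $j\le 3k$, the set $D$ avoids columns $j$ and $N+1-j$ in all five arms. Denote these two columns of arm $i$ by $L_i$ and $L'_i$. In $G_k-D$, the column $L_i$ is separated from $L'_{i+2}$, and $L'_i$ is separated from $L_{i+2}$.

Separating $L_i$ from $L'_i$ takes an edge on each of the $2k-1$ rails of arm $i$. Since $2(2k-1)\ge3k$, this happens in at most one arm. It follows that $L_i$ is separated from $L_{i+2}$ for every $i$.

For $1\le h\le k-1$, let $S_h$ be the union of the five paths that go from $L_i$ to $L_{i+1}$ along rail $h$, a link, and rail $-h$. If $S_h$ contained at most two edges of $D$, the five columns $L_i$ would lie in at most two components. This is impossible, because the pairs $\{i,i+2\}$ form an odd cycle.

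Let $S_0$ consist of the central cycle and of the five paths that join it to the columns $L_i$ along the rails $0$. This is a subdivision of the pentagram instance, so it also contains at least three edges of $D$.

The graphs $S_0,\dots,S_{k-1}$ are edge-disjoint, so $|D|\ge3k$, a contradiction. By Theorem 1, $\tau=3k$.

*Four arms give $\nu^*\ge 3k-1-\varepsilon$.* Let $k\ge1$, $m=4$ and $(N_0,N_1,N_2,N_3)=(2N,3N,2N,N)$. The nets fall into four types, with $2N$ nets each. These types join the pairs of arms $\{0,1\}$, $\{1,2\}$, $\{0,2\}$ and $\{1,3\}$.

For each $h=1,\dots,k-1$, send one unit along each of the following three routes:

- rail $h$ of arm $0$, a link, and rail $-h$ of arm $1$;
- rail $h$ of arm $1$, a link, and rail $-h$ of arm $2$;
- rail $h$ of arm $2$, a link, rail $-h$ of arm $3$, a column of arm $3$, rail $h$ of arm $3$, a link, and rail $-h$ of arm $0$. This unit is spread evenly over the $N$ columns of arm $3$.

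Also send one unit between arms $0$ and $2$, and one between arms $1$ and $3$, along the rails $0$. Half of each goes each way around the central cycle. The total value is $3(k-1)+2=3k-1$.

Share each unit evenly among the $2N$ nets of its type. The flow of a net reaches the required rail along the column of its first leaf, and leaves along the column of its second leaf.

Travel along the rails, the links and the central part loads each edge by at most $1$. Each net carries at most $k/(2N)$, so travel along a column adds at most $k/N+(k-1)/N\le 2k/N$. After scaling, we get $\nu^*\ge(3k-1)/(1+2k/N)$, and it suffices to take $N$ large. □

**Corollary 2.** *The supremum of the integrality gap of MaxEDP over $k$-edge-outerplanar graphs lies between $3k-1$ and $3k$.*

For $k=1$, the pentagram instance gives the better lower bound $5/2$: send half a unit along each path $t_iz_iz_{i+1}z_{i+2}t_{i+2}$.

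## 5 MaxIMF and MinMC in cacti

We now allow arbitrary capacities. Deleting the lightest edge of a ring is affordable when enough nets are selected on that ring. When few are selected, the ring is far from saturated, and we keep all its edges.

**Lemma 7.** *A cycle with arbitrary capacities is $3$-good.*

*Proof.* Consider a standard situation in which $Q$ is a cycle. Let $e^*$ be an edge of $Q$ of minimum capacity $c^*$. The graph $Q-e^*$ consists of two paths starting at $r$, which we call *branches*; one of them may be reduced to $r$. The words *below* and *upward* refer to the tree $Q-e^*$ rooted at $r$.

*Step 1: a certificate for $H-e^*$.* Process each branch from its far end towards $r$. Alternately assemble the current piece with the next edge, and merge the result with the next piece $H_u$. Then merge the two branches at $r$.

Let $q_2$ be the number of nets selected in this last merge, and $q_1$ the number selected in the earlier ones. Put $q=q_1+q_2$. We obtain a certificate $(p_0+q,\,K_0+2q,\,a)$ for $H-e^*$.

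If $q\ge c^*$, we add $e^*$ by Lemma 1 and we are done. From now on, assume that $q<c^*$.

Let $y^1(v)$ and $y^2(v)$ count the nets with end $v$ that were selected in the earlier merges and in the last merge, respectively. Let $y^1_u$ and $y^2_u$ be their totals on $H_u$, so that $\sum_u y^i_u=2q_i$. Let $a^1_u$ and $a^2_u$ be the restrictions to $H_u$ of the network just before and just after the last merge. Each is a residual network of $a_u$ for a $u$-flow. By (1),
$$a_u(X)=a^1_u(X)+y^1(X)=a^2_u(X)+y^1(X)+y^2(X)\qquad\text{for } X\subseteq H_u^- . \tag{4}$$

For an edge $e\ne e^*$ of $Q$, let $\ell(e)\le q$ be the number of selected nets with exactly one end in a piece below $e$. Put $\ell(e^*)=0$ and $c'=c-\ell$. A merge sends upward through $e$ exactly one unit for each such net that it selects. So the upward arc of $e$ has capacity $c'(e)$ in $a$. For the same reason, until the last merge, every upward arc has capacity at least $c^*-q_1>q_2$.

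*Step 2: the nets can be cut inside the pieces.* Let $Z^1_u$ and $Z^2_u$ be the dead sets of $H_u$ for the networks $a^1_u$ and $a^2_u$. Let $Z$ be the set given by Lemma 3 in the last merge, and put $Z_u=Z\cap H_u^-$. We claim that:

(i) $\sum_u a^1_u(Z_u)=q_2$;

(ii) $Z^1_u\cup Z_u\subseteq Z^2_u$ for every $u$;

(iii) every net joining two different pieces has an end in $\bigcup_u(Z^1_u\cup Z_u)$.

Just before the last merge, the arcs leaving $Z$ have total capacity $q_2$. If $Z$ contained a vertex of $Q$, an upward arc of larger capacity would leave it. So $Z$ avoids $V(Q)$, which gives (i).

After the last merge, the capacity leaving $Z$ is zero, so $a^2_u(Z_u)=0$. By (4), we also have $a^2_u(Z^1_u)=0$. This gives (ii).

A net joining the two branches has an end in $Z$. A net joining two pieces of the same branch is crossing in one of the earlier merges. After that merge, one of its ends, say $s\in H_u^-$, is dead in the merged piece. The upward arcs have positive capacity, so $s$ cannot reach $u$ inside $H_u$. By (1), later merges never increase the capacity leaving a subset of $H_u^-$. Hence $s\in Z^1_u$, which gives (iii).

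*Step 3: a certificate for $H$.* Let $b$ consist of the networks $a^2_u$ and of two opposite arcs of capacity $c'(e)$ for each edge $e$ of $Q$, including $e^*$. We show that $(p_0+q,\,K_0+3q,\,b)$ is a certificate for $H$.

For (F), take an $r$-flow in $b$ with supply $x$. In $H_u$, add to it the flows subtracted in Step 1. This gives a $u$-flow in $a_u$ with supply $x+y^1+y^2$, to which we apply (F). Join the paths counted by $y^1+y^2$ in pairs along $Q-e^*$, according to the selected nets. This yields $q$ further paths linking nets, and it loads each edge $e$ of $Q$ by $\ell(e)$. The given flow carries the units counted by $x$ through $Q$ to $r$, within the remaining capacities $c'$.

For (C), let $W\subseteq H^-$. Let $Y$ be the set of vertices of $Q$ that are not in the component of $r$ in $Q-W$. Then $Y$ is empty or is the vertex set of a subpath of $Q$, and every edge of $\delta_Q(Y)$ has exactly one end in $W$. For $u\notin Y$, put $W_u=W\cap V(H_u)$, which is a subset of $H_u^-$. Then
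$$\sigma:=c'(\delta_Q(Y))+\sum_{u\notin Y}a^2_u(W_u)\le b(W).$$
It suffices to find a multicut of $H$ that separates $W$ from $r$ and has weight at most $K_0+3q+\sigma$.

**Case 1: $Y$ is nonempty and lies in one branch.** Write $\delta_Q(Y)=\{e,e'\}$, where $e$ is the edge just above $Y$. Let $W'$ consist of all the vertices of the pieces below $e$, together with the sets $W_u$ of the other pieces. Then $W\subseteq W'$, and
$$a(W')\le\sigma-c'(e')\le\sigma-(c^*-q).$$
Apply (C) to $W'$ in the certificate of Step 1, and add $e^*$. The weight obtained is at most
$$K_0+2q+\sigma-(c^*-q)+c^*=K_0+3q+\sigma .$$

**Case 2: $Y$ is empty or meets both branches.** If $Y\neq\emptyset$, then $\delta_Q(Y)$ has one edge in each branch, and $Y$ is the set of vertices below these two edges. A net selected in an earlier merge lies in one branch, so it contributes to $\ell$ on at most one of them. Therefore, whether or not $Y$ is empty,
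$$c(\delta_Q(Y))\le c'(\delta_Q(Y))+q_1+\sum_{u\in Y}y^2_u .$$

Put $X_u=Z^1_u\cup Z_u$ for $u\in Y$, and $X_u=W_u\cup Z^2_u$ for $u\notin Y$. By (ii) and (iii), $C(Y,X)$ is a multicut, and it separates $W$ from $r$. By (4),
$$a_u(X_u)\le a^1_u(Z_u)+y^1_u\quad(u\in Y),\qquad a_u(X_u)\le a^2_u(W_u)+y^1_u+y^2_u\quad(u\notin Y).$$
Substituting these bounds into (2) and using (i), we get
$$\|C(Y,X)\|\le K_0+\sigma+q_1+\sum_u y^1_u+\sum_u y^2_u+q_2=K_0+\sigma+3q .$$
This completes the proof. □

Lemmas 4 and 7, together with the pentagram instance, give our second main result.

**Theorem 3.** *In a cactus with arbitrary positive integer capacities, one can compute in polynomial time an integer multiflow $F$ and a multicut $C$ such that $\|C\|\le3\|F\|$. The constant $3$ is best possible, even for unit capacities and a single cycle.*

**Corollary 3.** *In cacti, MaxIMF and MinMC both have integrality gap at most $3$, and both have $3$-approximation algorithms.*

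Since Lemma 4 treats the blocks separately, the two theorems can be combined.

**Corollary 4.** *Suppose that each block of $G$ is an edge or a cycle with arbitrary capacities, or a $k$-edge-outerplanar graph with unit capacities. Then $\tau\le3k\nu$. Moreover, MaxIMF has a $3k$-approximation algorithm in such graphs, even if each net has an integer upper bound on the number of units it may carry.*

*Proof.* Every block is $3k$-good. To impose a bound $d\ge 1$ on a net $(s,t)$, attach a new leaf to $s$ by an edge of capacity $d$, and move this end of the net to the leaf. The new block is an edge. □

For $k=1$, this extends the ratio $3$ of [5] from trees of rings with unit capacities to cacti with arbitrary capacities.

## 6 Conclusion

The worst ratio between the minimum multicut and the maximum integer multiflow is $3k$ in $k$-edge-outerplanar graphs with unit capacities, and $3$ in capacitated cacti. In cacti, a single ring with pendant edges is already the worst case. The fractional ratio $\tau/\nu^*$ behaves differently, since it grows from $2$ to at least $16/7$ when rings are glued together [7, 8].

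The losses also add in the third bound of [1], which is $2(\gamma+1)$ for graphs of cyclomatic number $\gamma$. On a maximum weight spanning tree $T$, the algorithm of [6] returns an integer multiflow $F_T$ and a multicut $C_T$ made of saturated edges, with $\|C_T\|\le2\|F_T\|$. Add to $C_T$ the non-tree edges of capacity at most $\|F_T\|$. The ends of any other non-tree edge are joined in $T$ by edges of capacity larger than $\|F_T\|$. These edges are not saturated, so the two ends lie in the same component of $T-C_T$. We thus obtain a multicut of the whole graph, and $\tau\le(\gamma+2)\nu$. This bound is tight for $\gamma\le1$, and we do not claim that it is tight beyond that.

We have not settled two questions. The first is whether $\tau\le3k\nu$ holds for arbitrary capacities when $k\ge2$. The second concerns the two integrality gaps taken separately. The worst gap of MaxEDP in $k$-edge-outerplanar graphs is only located in $[3k-1,3k]$ (in $[5/2,3]$ for $k=1$), and that of MinMC in cacti in $[16/7,3]$.
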